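# Optimal Rank Aggregation with Imperfect Item Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ranking $n$ items from $m$ random pairwise comparisons when each item has $d$ features that explain its score only in part. Chiang, Hsieh and Dhillon stated an error bound of order $(\sqrt d+\|\mathbf r\|)/\sqrt m$ for this problem, where $\mathbf r$ is the unexplained part of the scores. We determine the minimax Kendall's Tau error, up to absolute constants, in all three of their observation models: score differences, clean signs and randomly flipped signs. The answer depends on a scale-free measure of feature quality, the error of the best linear ranking after $k$ items are set aside. Our estimators attain it without knowing the feature quality or the noise level, in polynomial time for fixed $d$. For clean comparisons and separated scores, our bound is at most the square of the earlier one. For separated or spread scores with $\|\mathbf r\|^2=o(n)$ and large $n$, error $\epsilon$ requires only $O(d/\epsilon)$ clean comparisons, in place of $O(\|\mathbf r\|^2/\epsilon^2)$.

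## 1 Introduction

An approximate ranking of $n$ items requires $\Omega(n)$ comparisons if nothing else is known about the items. Features can reduce this cost, but they are seldom exact. Some items may have entirely wrong features, and the rest may be described only roughly.

Chiang, Hsieh and Dhillon [4] studied this situation by writing the scores as $\mathbf s=X\mathbf w+\mathbf r$. Their main theorem bounds the error of a convex estimator, RABF, by $O((\sqrt d+\|\mathbf r\|)/\sqrt m)$ when score differences are observed. They give similar bounds for clean and noisy signs, with an additional surrogate-risk term. These bounds decay only as $m^{-1/2}$ and have no matching lower bound. They also depend on the units of the scores, while the ranking does not.

We give a sharp replacement. Let $\eta_k$ be the error of the best linear ranking when pairs involving $k$ exceptional items are ignored. Suppose that signs are flipped with probability $\rho$, and put $M=m(1-2\rho)^2$. We show that the optimal error has order

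$$
\frac dM\Big(1+\frac{\log_+(M/d)}{\log(e/\rho)}\Big)+\min_{0\le k\le n}\Big\{\eta_k+\frac kM\Big(1+\frac{\log(n/k)}{\log(e/\rho)}\Big)\Big\},
$$

capped at one. For clean signs this is $d/m+\min_k\{\eta_k+k/m\}$. The contributions of the paper are the following.

- We construct an estimator that attains this bound for every score vector, feature matrix and noise level. It takes no tuning parameter and runs in time $n^{O(d)}\mathrm{poly}(m)$.
- For score differences, we obtain a bound that decays exponentially in $m/n$.
- We prove matching lower bounds for every sequence $(\eta_k)$, for large $n$, $5\le d\le\sqrt n$ and $M$ up to order $n^2$. In particular, both logarithms above are necessary, with the stated dependence on $\rho$.
- We derive bounds in terms of $\|\mathbf r\|$ that improve those of [4], and show that any such bound needs a condition on the scale of the scores.

## 2 Problem Setup and Related Work

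**Observation Models.** The learner knows $X\in\mathbb R^{n\times d}$, with rows $\mathbf x_i^T$, where $n\ge2$ and $d\ge1$. The scores $\mathbf s\in\mathbb R^n$ are unknown and may contain ties. Put $Y_{ij}=s_j-s_i$ and $y_{ij}=\mathrm{sgn}(Y_{ij})$. As in [4], pairs $z_t=(i_t,j_t)$, $t=1,\dots,m$, are drawn independently from the uniform distribution $\nu$ on $[n]^2$.

- In the *difference model*, the learner sees $z_t$ and $P_t=Y_{z_t}$.
- In the *sign model*, the learner sees $z_t$ and $P_t=\xi_ty_{z_t}$. The $\xi_t$ are independent signs, equal to $-1$ with probability $\rho\in[0,1/2)$. Clean signs correspond to $\rho=0$.

We write $\lambda=1-2\rho$, $M=m\lambda^2$ and $\Lambda=\log(e/\rho)$, with $\Lambda=\infty$ when $\rho=0$. The letters $C,c$ denote positive absolute constants that may change between lines.

**Evaluation Metric.** A *tournament* is an antisymmetric matrix $F$ with off-diagonal entries $\pm1$, where $F_{ij}=1$ places $j$ above $i$. A *ranking* is a permutation $\pi$, identified with the tournament $\mathrm{sgn}(\pi_j-\pi_i)$. Define

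$$
\mathcal E(F)=\{z:F_zy_z<0\},\qquad D(F)=\nu(\mathcal E(F)).
$$

For a ranking, $D$ is the Kendall's Tau error. The normalization of [4] divides it by $\nu(y\ne0)$, which equals $1-1/n$ for distinct scores.

**Related Work.** Without features, the sign model is the noisy sorting model of Braverman and Mossel [3]. Mao, Weed and Rigollet [14] showed that its minimax error is of order $\min\{1,n/M\}$ when $\rho$ is bounded away from zero. Sample sizes below $n$ have been obtained under correctly specified feature models [11, 16, 18].

Imperfect features have mostly been studied in parametric models. Apart from [4], the closest work is by Fan, Hou and Yu [7]. They estimate a Bradley–Terry model with covariates and an exactly sparse residual, from at least order $dn\log n$ compared pairs. Liu, Lin, Han and Xu [13] treat sparse covariate effects with dense item utilities, also with more than $n$ comparisons. Both concern parameter estimation under a different noise model.

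General learning theory is also relevant. Classes of VC dimension $V$ can be learned with error $O(V/m)$ without noise [9] and $O(V\log(eM/V)/M)$ with bounded noise [15]. For an exactly $k$-sparse residual with known $k$, these results can be applied through an exhaustive search over exceptional sets. That route gives neither polynomial time nor the sharp logarithmic terms above.

## 3 Rank Aggregation by Screening Items

Our estimator, which we call RASI, looks for the items on which the features are unreliable. It places those items using comparisons alone and orders all other pairs by the features.

For $T\subseteq[n]$, let $\partial T$ be the set of pairs with at least one item in $T$. Let $A_{\mathbf w}$ be the ranking induced by $X\mathbf w$, with ties broken by index, and let $\mathcal H=\{A_{\mathbf w}:\mathbf w\in\mathbb R^d\}$. Divide the data into 22 batches of size $m_0=\lfloor m/22\rfloor$.

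We first describe the estimator for a guess $\bar\lambda\in(0,1]$ of $\lambda$. Set

$$
\theta=10^{-5},\qquad h=\frac{40n^2}{\theta^2\bar\lambda^2m_0},\qquad m_1=\Big\lfloor\frac{n^2}{6h}\Big\rfloor\le m_0. \tag{1}
$$

If $m_0=0$ or $m_1<d$, return any ranking. Otherwise, let $\mathcal N$ be a maximal subset of $\mathcal H$ whose distinct members satisfy $\nu(A\ne A')\ge d/m_1$. One *run* uses four batches.

1. **Pilot.** From two batches, compute independent rankings $B$ and $B'$ by the feature-free procedure of Appendix A.
2. **Screen.** For each $A\in\mathcal N$ and $b\in[m_1]$, start with $T=\emptyset$ and a zero counter at each item. Scan $m_1$ comparisons from the third batch. Call comparison $t$ a *conflict* if $P_t=B_{z_t}=-A_{z_t}\ne0$. If neither item of a conflict is in $T$, *charge* it by increasing both counters by one. An item joins $T$ when its counter reaches $2b$. At the end, form the candidate $F_{A,T}$, equal to $B'$ on $\partial T$ and to $A$ elsewhere.
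3. **Select.** On the fourth batch, let $\mathrm{dis}(F)=\#\{t:F_{z_t}P_t<0\}$. Choose a candidate $\hat F=F_{\hat A,\hat T}$ minimizing $\mathrm{dis}(F_{A,T})+|T|$.

Make five independent runs, take their majority on each pair, and sort the items by their number of wins in the resulting tournament. Call this ranking $\pi^{\bar\lambda}$.

**Removing the guess.** Compute $\pi^{\bar\lambda}$ from the first 20 batches for every $\bar\lambda=(1+\theta/3)^{-j}\ge m^{-1/2}$, $j=0,1,\dots$. Let $N$ be the number of nonzero outcomes in batch 21. Accept $\bar\lambda$ if $\sum_t\pi^{\bar\lambda}_{z_t}P_t\ge\bar\lambda N/2$ on that batch. Let $\hat\lambda$ be the largest accepted guess, or $1$ if there is none. Among the guesses in $[\hat\lambda/4,\hat\lambda]$, output the ranking $\hat\pi$ that minimizes $\mathrm{dis}$ on batch 22.

**Connections to earlier methods.** The pilot combines the multistage sorting idea of [14] with Lepski's method [12] for choosing a window. The screening rule is a noise-tolerant relative of the classical maximal-matching approximation to vertex cover. We analyze the vote by the level-set method of Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [1]; see also [17]. Sorting by wins was analyzed in [2, 5], and we prove the version with ties that we need.

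## 4 Sample Complexity Analysis

We first state the properties of the pilot and the screening step, then the upper bounds, and finally the lower bounds. The proofs are in Appendix B.

### 4.1 Preliminaries

For $i<j$, we have $(A_{\mathbf w})_{ij}=1$ exactly when $\mathbf w^T(\mathbf x_j-\mathbf x_i)\ge0$. Hence $\mathcal H$ has VC dimension at most $d$. We use two standard facts about such a class.

- *Sauer's lemma.* It has at most $\sum_{l\le d}\binom Nl$ patterns on $N$ points.
- *Haussler's bound* [10]. For any probability measure and $0<\epsilon\le1$, a subfamily with pairwise disagreement probabilities at least $\epsilon$ has at most $e(d+1)(2e/\epsilon)^d$ members.

Call a guess *valid* if $\lambda\le\bar\lambda\le(1+\theta/3)\lambda$. Let $u$ be the true ranking, with ties broken by index. For a ranking $\sigma$, let $Z_i(\sigma)$ be the number of items whose order relative to $i$ differs in $\sigma$ and $u$. A nonnegative random variable $Z$ has *scale* $h$ if $\Pr(Z\ge x)\le2e^{-x/h}$ for all $x\ge0$.

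**Lemma 1** (Itemwise Accuracy of the Pilot). *For a valid guess, each $Z_i(B)$ has scale $h$, with $h$ as in (1).*

### 4.2 A Scale-Free Measure of Feature Quality

The *error profile* of the features is

$$
\eta_k=\eta_k(\mathbf s,X)=\min_{A\in\mathcal H,\ |S|\le k}\nu\big(\mathcal E(A)\setminus\partial S\big),\qquad 0\le k\le n.
$$

It is unchanged by strictly increasing transformations of the scores. Since $\nu(\partial S)\le2|S|/n$, every profile satisfies

$$
\eta_n=0,\qquad \eta_0\le\eta_k+2k/n\quad\text{for all }k. \tag{2}
$$

To relate the profile to the residual, we need to fix the scale of the scores. Call $\mathbf s$ *$\gamma$-separated* if distinct scores differ by at least $\gamma$, as with integer ratings. Call it *$\kappa$-spread* if $\#\{j:0<|s_j-s_i|\le x\}\le\kappa nx$ for all $i$ and $x>0$. For example, the scores $i/n$ are 2-spread.

**Lemma 2** (Connection Between the Profile and the Residual). *Let $\mathbf s=X\mathbf w+\mathbf r$ for any $\mathbf w$.*

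*a. If $\mathbf s$ is $\gamma$-separated, then $\eta_k=0$ for some $k\le4\|\mathbf r\|^2/\gamma^2$.*

*b. If $\mathbf s$ is $\kappa$-spread, then $\eta_0\le4\kappa\|\mathbf r\|/\sqrt n$.*

*c. If $\mathbf r$ has at most $k$ nonzero entries, then $\eta_k=0$.*

The next lemma is the central step. It shows that screening competes with any exceptional set, without having to identify that set.

**Lemma 3** (Guarantee for Screening). *Suppose the guess is valid and $m_1\ge1$. Fix a tournament $A$ and a set $S$ with $|S|\le k$, where $1\le k\le n$. Let $\alpha=\nu(\mathcal E(A)\setminus\partial S)$. Screening with $b=\max\{1,\lceil\log(n/k)/\Lambda\rceil\}$ gives*

$$
\mathbb E|T|\le6k+2m_1\alpha,\qquad \mathbb E D(F_{A,T})\le5\alpha+\frac{9bk}{m_1}.
$$

### 4.3 Guarantees for Clean Comparisons

Let $\zeta_m=(1-2(n-1)/n^2)^m$ be the probability that a given item is never compared with another. We have $e^{-2m/n}\le\zeta_m\le e^{-m/n}$.

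**Theorem 1** (Guarantee for Score Differences). *In the difference model, an estimator running in time $n^{O(d)}\mathrm{poly}(m)$ satisfies, for all $\mathbf s$ and $X$,*

$$
\mathbb E D(\hat\pi)\le C\,\zeta_m\Big(\frac d{\min\{m,n\}}+\eta_0\Big).
$$

**Theorem 2** (Guarantee for Clean Signs). *If $\rho=0$, then for all $\mathbf s$ and $X$, RASI satisfies*

$$
\mathbb E D(\hat\pi)\le C\Big(\frac dm+\min_{0\le k\le n}\Big\{\eta_k+\frac km\Big\}\Big).
$$

Differences reveal signs, so Theorem 2 applies to both clean models. Combining it with Lemma 2 and (2) gives the following.

**Corollary 1** (Bounds in Terms of the Residual). *In cases a, b and c of Lemma 2, the expected error from clean comparisons is at most a constant times*

$$
\frac dm+\frac{\|\mathbf r\|^2}{\gamma^2\max\{m,n\}},\qquad
\frac dm+\min\Big\{\frac{\kappa\|\mathbf r\|}{\sqrt n},\frac nm\Big\},\qquad
\frac dm+\frac{k}{\max\{m,n\}},
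$$

*respectively. Fix $\epsilon$, $\gamma$ and $\kappa$. Suppose that $\|\mathbf r\|^2=o(n)$ in cases a and b, or that $k=o(n)$ in case c. Then $O(d/\epsilon)$ comparisons give expected error at most $\epsilon$ for all large $n$.*

**Comparison with the RABF bounds.** Table 1 lists the improvements. Case c covers both corruption scenarios of [4, Theorem 3], with no restriction on the size or distribution of the corruptions.

| Setting | Stated in [4] | This paper |
|---|---|---|
| Error, separated scores | $(\sqrt d+\lVert\mathbf r\rVert)/\sqrt m$ | $d/m+\lVert\mathbf r\rVert^2/\max\{m,n\}$ |
| Error, spread scores, differences | $(\sqrt d+\lVert\mathbf r\rVert)/\sqrt m$ | $\zeta_m(d/\min\{m,n\}+\lVert\mathbf r\rVert/\sqrt n)$ |
| Comparisons, separated or spread scores, $\lVert\mathbf r\rVert^2=o(n)$ | $\lVert\mathbf r\rVert^2/\epsilon^2$ | $d/\epsilon$ |
| Comparisons, $k$ corrupted items | $O(\log n)$ for $k=O(\log n)$ | $d/\epsilon$ for $k=o(n)$ |

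Table 1: Orders of the bounds for clean comparisons, with $\gamma$ and $\kappa$ fixed.

Some condition on the scale is unavoidable. Let $X$ be the all-ones column and let $s_i=\pi_i/n^{3/2}$ for a uniformly random permutation $\pi$, so that $\|\mathbf r\|\le1$. With $m=n$, two given items are both unobserved with probability bounded away from zero. They are then misordered with probability $1/2$. Every estimator therefore has constant expected error, so the bound of [4, Theorem 1] cannot hold with constants independent of $\mathbf s$. Our theorems need no such condition, because they are stated through the profile.

### 4.4 Guarantees for Flipped Comparisons

Put $\log_+x=\max\{0,\log x\}$, and define

$$
\phi(k,N)=\frac kM\Big(1+\frac{\log_+(N/k)}{\Lambda}\Big),\qquad \phi(0,N)=0.
$$

The following is our main result. Theorem 2 is its special case $\rho=0$.

**Theorem 3** (Guarantee at Every Noise Level). *For all $\mathbf s$, $X$, $m\ge1$ and $\rho\in[0,1/2)$, RASI satisfies*

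$$
\mathbb E D(\hat\pi)\le C\Big(\phi(d,M)+\min_{0\le k\le n}\{\eta_k+\phi(k,n)\}\Big).
$$

*It uses only $X$ and the comparisons, and runs in time $n^{O(d)}\mathrm{poly}(m)$.*

The choice $k=n$ shows that useless features add at most $\phi(d,M)$ to the featureless rate $n/M$. The choice $k=0$ shows that, under the assumptions in the last part of Corollary 1,

$$
O\Big(\frac{d}{(1-2\rho)^2\epsilon}\Big(1+\frac{\log(1/\epsilon)}{\log(e/\rho)}\Big)\Big)
$$

comparisons suffice. The corresponding bound in [4, Theorem 4] is $O(\|\mathbf r\|^2/((1-2\rho)^2\epsilon^2))$.

### 4.5 Matching Lower Bounds

Let $\bar\eta_0,\dots,\bar\eta_n$ be any nonnegative sequence satisfying (2). Define

$$
\mathcal S(X,\bar\eta)=\{\mathbf s:\eta_k(\mathbf s,X)\le\bar\eta_k\text{ for all }k\}.
$$

The estimators below may be randomized and may know $\rho$ and $\bar\eta$.

**Theorem 4** (Minimax Optimality). *Let $n\ge2^{11}$ and $5\le d\le\sqrt n$.*

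*a. In the sign model with $M\le2^{-11}n^2$, there is a matrix $X$ such that every estimator satisfies*

$$
\sup_{\mathbf s\in\mathcal S(X,\bar\eta)}\mathbb E D(\hat\pi)\ge c\min\Big\{1,\ \phi(d,M)+\min_k\{\bar\eta_k+\phi(k,n)\}\Big\}.
$$

*b. In the difference model with any $m\ge1$, there is a matrix $X$ such that every estimator satisfies*

$$
\sup_{\mathbf s\in\mathcal S(X,\bar\eta)}\mathbb E D(\hat\pi)\ge c\,\zeta_m\min\Big\{1,\ \frac d{\min\{m,n\}}+\bar\eta_0\Big\}.
$$

The hard instances have distinct scores. Only the terms involving $d$ require a special choice of $X$. The dependence on $\|\mathbf r\|$ for spread scores is sharp as well.

**Proposition 1** (Optimal Dependence on the Residual). *Let $n\ge2^{11}$, $M\le2^{-11}n^2$ and $r_0\ge2/\sqrt n$. Let $X$ be the single column $(1+i/n)_{i\in[n]}$. In the sign model, every estimator has*

$$
\mathbb E D(\hat\pi)\ge c\min\{1,\ r_0/\sqrt n,\ n/M\}
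$$

*for some rearrangement $\mathbf s$ of $X$ with $\|\mathbf s-X\|\le r_0$.*

For $r_0=1$, fixed $\rho$ and $m\asymp n^{3/2}$, this lower bound has order $n^{-1/2}$, whereas $r_0/\sqrt m\asymp n^{-3/4}$. Thus the sign-model bounds in [4, Theorems 2 and 5] cannot hold without their surrogate-risk terms, even for evenly spaced scores.

## 5 Extensions

### 5.1 Nonlinear Feature Models

The error analysis for Theorems 1–3 uses linearity only through the VC dimension of $\mathcal H$. The same bounds therefore hold for any family of tournaments of VC dimension at most $d$, with the profile defined relative to that family. Its members need not be transitive. If the family is given as a list, the running time is polynomial in $n$, $m$ and the length of the list.

### 5.2 Guarantees with High Probability

Split half of the data into $\lceil\log_2(2/\delta)\rceil$ parts and run RASI on each. By Markov's inequality, with probability at least $1-\delta/2$, some output has error at most twice its expectation. Choose the output that minimizes $\mathrm{dis}$ on the other half. By Lemma 4b in Appendix B, the bound of Theorem 3 then holds with probability at least $1-\delta$, with $M$ replaced by $M/\log(e/\delta)$.

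## 6 Conclusions

The value of imperfect features for rank aggregation is governed by their error profile. We obtained matching upper and lower bounds in terms of this profile for all three observation models of [4].

The guarantees concern a new estimator rather than RABF. Its constants are large, and we have not evaluated it empirically. Its running time is polynomial under the assumption $d=O(1)$ made in [4], but exponential in $d$. The optimal dependence on the confidence level remains open, as does the exact form of the dimension term for each individual matrix $X$.

## References

[1] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? In *COLT*, 2024.

[2] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. B. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 72, 2008.

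[3] M. Braverman and E. Mossel. Noisy sorting without resampling. In *SODA*, 2008.

[4] K.-Y. Chiang, C.-J. Hsieh, and I. S. Dhillon. Rank aggregation and prediction with item features. In *AISTATS*, 2017.

[5] D. Coppersmith, L. Fleischer, and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. In *SODA*, 2006.

[6] H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15, 1986.

[7] J. Fan, J. Hou, and M. Yu. Covariate assisted entity ranking with sparse intrinsic scores. arXiv:2407.08814, 2024.

[8] D. Gale. Neighborly and cyclic polytopes. In *Proceedings of Symposia in Pure Mathematics*, volume 7, 1963.

[9] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 17, 2016.

[10] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

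[11] B. Kadioglu, P. Tian, J. Dy, D. Erdogmus, and S. Ioannidis. On the sample complexity of rank regression from pairwise comparisons. arXiv:2105.01463, 2021.

[12] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1991.

[13] Y. Liu, Y. Lin, R. Han, and Y. Xu. High-dimensional covariate-assisted ranking. arXiv:2610.26796, 2026.

[14] C. Mao, J. Weed, and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. In *ALT*, 2018.

[15] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34, 2006.

[16] U. N. Niranjan and A. Rajkumar. Inductive pairwise ranking: Going beyond the n log(n) barrier. arXiv:1702.02661, 2017.

[17] D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

[18] A. Saha and A. Rajkumar. Ranking with features: Algorithm and a graph theoretic analysis. arXiv:1808.03857, 2018.

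## Appendix A: Computing the Estimator

**One stage of the pilot.** A stage takes a ranking $\sigma$ and $m'$ fresh comparisons. Set $\tilde P_t=P_t/\bar\lambda$ if $P_t\ne0$, and $\tilde P_t=\mathrm{sgn}(j_t-i_t)$ otherwise. A *radius* is a number in $\{1,2,4,\dots\}$. For each item $i$ and radius $R$, compute

$$
v_{i,R}=\frac{n+1}2-\frac12\sum_{j:\,|\sigma_j-\sigma_i|>R}\mathrm{sgn}(\sigma_j-\sigma_i)-\frac{n^2}{2m'}\sum_{\substack{t:\ i_t=i\\0<|\sigma_{j_t}-\sigma_i|\le R}}\tilde P_t. \tag{3}
$$

This estimates the position of $i$, trusting $\sigma$ outside a window and the new data inside it.

For $v\in[n]$, let $R_i(v)$ be the least radius $R$ such that $|v_{i,R'}-v|\le\theta R'$ for every radius $R'\ge R$. It is finite because $v_{i,R}$ is constant for $R\ge n$. Choose $v_i\in[n]$ minimizing $R_i(v)$. The stage returns a ranking $\sigma'$ that sorts the $v_i$.

**The pilot.** Start from any ranking. Stage $l=0,1,\dots$ uses $\lceil9\cdot2^ln/(\theta\bar\lambda)^2\rceil$ comparisons. Run as many stages as fit in a batch of size $m_0$, and return the last ranking.

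**Running time.** The ranking $A_{\mathbf w}$ is constant on each face of the arrangement of the hyperplanes $\mathbf w^T(\mathbf x_j-\mathbf x_i)=0$. These faces can be listed with $n^{O(d)}$ arithmetic operations [6], and $\mathcal N$ can then be built greedily. All other steps are polynomial in $n$, $m$ and $|\mathcal N|$, and there are $O(\log m)$ guesses.

## Appendix B: Proofs

### Proof of Lemma 1

We first prove that a stage halves the scale. In this part of the proof, $h>0$ is arbitrary. Suppose that every $Z_i(\sigma)$ has scale $h$ and that $m'\ge18n^2/(\theta^2\bar\lambda^2h)$. We claim that every $Z_i(\sigma')$ has scale $h/2$. No independence between items is assumed.

*Accuracy at each radius.* Let $\bar y_{ij}=\mathrm{sgn}(u_j-u_i)$, so that $u_i=(n+1)/2-\frac12\sum_j\bar y_{ij}$. Validity of the guess gives $|\mathbb E[\tilde P_t\mid z_t]-\bar y_{z_t}|\le\theta/3$.

Let $G_{i,R}$ count the items $j$ that are inverted with $i$ and satisfy $|\sigma_j-\sigma_i|>R$. Let $N_{i,R}$ be the last term of (3), centered conditionally on $\sigma$. The window contains at most $2R$ items, so

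$$
|v_{i,R}-u_i|\le G_{i,R}+\theta R/3+|N_{i,R}|.
$$

Since $|\sigma_j-u_j|\le Z_j(\sigma)$, an item $j$ counted by $G_{i,R}$ satisfies $Z_i(\sigma)+Z_j(\sigma)\ge R+|u_i-u_j|$. Therefore

$$
\mathbb E G_{i,R}\le\sum_{j\ne i}4e^{-(R+|u_i-u_j|)/(2h)}\le16he^{-R/(2h)}.
$$

Put $\tau=n^2/(m'\bar\lambda^2)\le\theta^2h/18$. Given $\sigma$, the variable $N_{i,R}$ is a sum of independent centered terms bounded by $\tau$, with total variance at most $R\tau/2$. Bernstein's inequality gives

$$
\Pr(|N_{i,R}|>\theta R/3)\le2e^{-\theta^2R/(18\tau)}\le2e^{-R/h}.
$$

The count $G_{i,R}$ is nonincreasing in $R$. Markov's inequality for $G_{i,R}$ and a union bound for the noise terms thus give

$$
\Pr(R_i(u_i)>R)\le\frac{48h}{\theta R}e^{-R/(2h)}+\sum_{l\ge0}2e^{-2^lR/h}\le\frac{56h}{\theta R}e^{-R/(2h)}.
$$

The last step uses $e^{-2^lR/h}\le e^{-R/(2h)}\cdot2h/(2^lR)$.

*Accuracy of the chosen position.* Both $v_i$ and $u_i$ meet the constraint at radius $R_i(u_i)$. Hence $|v_i-u_i|\le2\theta R_i(u_i)$. For an integer $x\ge1$, take the largest radius $R$ with $2\theta R<x$. Then $R\ge x/(4\theta)$, and

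$$
\Pr(|v_i-u_i|\ge x)\le\frac{224h}{x}e^{-x/(8\theta h)}.
$$

Let $a=h/200$. If $x\ge a/2$, the prefactor is at most $89600\le e^{24x/a}$, and the exponential equals $e^{-62.5x/a}$. If $x<a/2$, then $2e^{-x/a}>1$. The integer-valued variable $|v_i-u_i|$ therefore has scale $a$.

*Sorting.* If $\sigma'$ inverts $i$ and $j$, then $|u_i-u_j|\le|v_i-u_i|+|v_j-u_j|$. This has probability at most $4e^{-|u_i-u_j|/(2a)}$. If $Z_i(\sigma')\ge x>0$, at least $x/2$ of the items inverted with $i$ satisfy $|u_i-u_j|>x/4$. By Markov's inequality,

$$
\Pr(Z_i(\sigma')\ge x)\le\frac{16}{x}\sum_{l>x/4}e^{-l/(2a)}\le\frac{64a}{x}e^{-x/(16a)}.
$$

For $x\ge64a$, this is at most $2e^{-x/(100a)}$. For smaller $x$, the latter expression exceeds one. So $Z_i(\sigma')$ has scale $100a=h/2$, as claimed.

*Iteration.* Initially every $Z_i$ has scale $2n$, because $Z_i\le n$. By the claim, the scale after $l$ stages is $2n/2^l$. If exactly $l$ stages fit in the batch, then $m_0<20\cdot2^ln/(\theta\bar\lambda)^2$. The final scale is therefore at most the value in (1). □

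### Proof of Lemma 2

If $A_{\mathbf w}$ misorders $i$ and $j$, then

$$
0<|s_i-s_j|\le|r_i-r_j|\le2\max\{|r_i|,|r_j|\}.
$$

For part a, take $S=\{i:|r_i|\ge\gamma/2\}$. For part c, take the support of $\mathbf r$. For part b, assign each misordered pair to an endpoint with the larger absolute residual. This gives

$$
\eta_0\le\frac2{n^2}\sum_i2\kappa n|r_i|\le\frac{4\kappa\|\mathbf r\|}{\sqrt n}.\qquad\square
$$

### Proof of Lemma 3

Call a conflict *true* if its outcome was not flipped, and *false* otherwise. The true conflicts are exactly the unflipped comparisons in $\mathcal E(A)\setminus\mathcal E(B)$. Every false conflict lies in $\mathcal E(B)$.

Let $K$ be the number of charged true conflicts. Each item of $S$ is charged at most $2b$ times. Every true conflict avoiding $S$ lies in $\mathcal E(A)\setminus\partial S$. Hence

$$
\mathbb E K\le2bk+m_1\alpha. \tag{4}
$$

*Size of $T$.* Given $B$, a comparison is a false conflict involving item $i$ with probability at most $2\rho Z_i(B)/n^2$. Lemma 1 gives $\mathbb E Z_i(B)^b\le2\,b!\,h^b$. The probability that $i$ is involved in at least $b$ false conflicts is thus at most

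$$
\binom{m_1}{b}\,\mathbb E\Big(\frac{2\rho Z_i(B)}{n^2}\Big)^b\le2\Big(\frac{2\rho m_1h}{n^2}\Big)^b\le2\Big(\frac\rho e\Big)^b\le\frac{2k}n.
$$

Every other member of $T$ has more than $b$ charged true conflicts, so there are at most $2K/b$ of them. By (4),

$$
\mathbb E|T|\le2k+2\,\mathbb E K/b\le6k+2m_1\alpha.
$$

*Undetected errors.* Let $U=\nu(\mathcal E(A)\setminus(\mathcal E(B)\cup\partial T))$ for the final set $T$. Define $U_t$ in the same way from the set held just before comparison $t$. Given $B$ and the past, that comparison is a charged true conflict with probability $(1-\rho)U_t$. The set only grows, so $U_t\ge U$. Thus $\mathbb E K\ge m_1\mathbb E U/2$, and

$$
\mathbb E U\le4bk/m_1+2\alpha.
$$

*Total error.* An error of $F_{A,T}$ outside $\partial T$ is either counted by $U$ or shared by $A$ and $B$. Consequently,

$$
D(F_{A,T})\le\nu(\mathcal E(B')\cap\partial T)+U+\alpha+\nu(\mathcal E(B)\cap\partial S).
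$$

For either pilot, the errors involving a fixed item have expected measure at most $2\,\mathbb E Z_i/n^2\le4h/n^2\le2/(3m_1)$. Since $S$ is fixed and $T$ is independent of $B'$,

$$
\mathbb E D(F_{A,T})\le\frac{2(7k+2m_1\alpha)}{3m_1}+\frac{4bk}{m_1}+3\alpha\le5\alpha+\frac{9bk}{m_1}.\qquad\square
$$

### Proof of Theorems 2 and 3

We need three more lemmas. For $\rho>0$, put $\beta=\frac12\log\frac{1-\rho}{\rho}=\operatorname{artanh}\lambda$. Then

$$
\lambda\Lambda/4\le\beta\le\lambda\Lambda. \tag{5}
$$

The lower bound follows from $\Lambda\le2\beta+2$ and $\lambda\le\min\{1,\beta\}$. For the upper bound, use $\log(1+\lambda)\le\lambda$ and $-(1-\lambda)\log(1-\lambda)\le\lambda$ to get $2\beta\le2\lambda+\lambda\log(1/(2\rho))$.

On a batch used for selection, let $L(F)=\#\{t:z_t\in\mathcal E(F)\}$.

**Lemma 4** (Selection). *Let $\mathcal F$ be a finite list of tournaments with penalties $\mathrm{pen}(F)\ge0$, and let $F^*\in\mathcal F$. Let $\hat F$ minimize $\mathrm{dis}+\mathrm{pen}$ on $m_0$ fresh comparisons.*

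*a. We have*

$$
\mathbb E[L(\hat F)+\mathrm{pen}(\hat F)]\le2m_0D(F^*)+\frac{2\,\mathrm{pen}(F^*)}\lambda+\frac{8\log|\mathcal F|}{\lambda^2\Lambda}.
$$

*b. If all penalties vanish, then for $x>0$, with probability at least $1-2|\mathcal F|e^{-x}$,*

$$
D(\hat F)\le3D(F^*)+\frac{8x}{m_0\lambda^2}.
$$

*Proof.* Let $\Delta(F)=\sum_t\xi_t\mathbf 1(z_t\in\mathcal E(F))$. The difference $\mathrm{dis}(F)-\Delta(F)$ counts the flipped untied comparisons, so it does not depend on $F$. Hence

$$
\tfrac\lambda2L(\hat F)+\mathrm{pen}(\hat F)\le\Delta(F^*)+\mathrm{pen}(F^*)+\max_F\big\{\tfrac\lambda2L(F)-\Delta(F)\big\}.
$$

If $\rho=0$, the maximum is nonpositive. Otherwise, comparing power series shows that $\lambda\beta\le-\log(1-\lambda^2)$. Therefore

$$
\mathbb E e^{\beta(\lambda/2-\xi_t)}=e^{\lambda\beta/2}\sqrt{1-\lambda^2}\le1.
$$

It follows that $\mathbb E e^{\beta(\lambda L(F)/2-\Delta(F))}\le1$ for each $F$, so the maximum has expectation at most $\log|\mathcal F|/\beta$. Also $\mathbb E\Delta(F^*)=\lambda m_0D(F^*)$. Multiplying by $2/\lambda$ and using (5) proves part a.

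For $|a|\le1$, we have $\mathbb E e^{a\Delta(F)}\le\exp(m_0D(F)(a\lambda+a^2))$. Take $a=\pm\lambda/2$ and apply Markov's inequality. With the stated probability, every $F$ satisfies

$$
\tfrac12\lambda m_0D(F)-2x/\lambda\le\Delta(F)\le\tfrac32\lambda m_0D(F)+2x/\lambda.
$$

Part b follows from $\Delta(\hat F)\le\Delta(F^*)$. □

**Lemma 5** (Voting). *For one run, let $V=d+\mathbb E[L(\hat F)+|\hat T|]$. The majority of five independent runs has expected error at most $CV/m_0$.*

*Proof.* Let $p(z)=\Pr(z\in\mathcal E(\hat F))$. The majority errs at $z$ with probability at most $10p(z)^3$, so it suffices to bound $\int p^3d\nu$.

Fix a deterministic set $\mathcal R$ of pairs and $0<x\le1/14$. Put $\chi=(2/x)\log(1/x)\ge1$. Condition on the first three batches of the run. For all $A\in\mathcal H$ and $T\subseteq[n]$, define $E_{A,T}=\mathcal R\cap\mathcal E(F_{A,T})$. Symmetrization on the fourth batch, with independent uniform signs $\varepsilon_t$, gives

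$$
\mathbb E\max_{A,T}\Big\{m_0\nu(E_{A,T})-\sum_t\mathbf 1(z_t\in E_{A,T})-2\chi|T|\Big\}
\le2\,\mathbb E\max_{A,T}\Big\{\sum_t\varepsilon_t\mathbf 1(z_t\in E_{A,T})-\chi|T|\Big\}.
$$

Condition also on the pairs, and suppose that $N$ of them lie in $\mathcal R$. By Sauer's lemma, $\mathcal H$ has at most $x^{-2d}(1+x^2)^N$ patterns on these pairs. In the maximum on the right, we may restrict $T$ to their at most $2N$ endpoints. Over such sets,

$$
\sum_Te^{-x\chi|T|}\le(1+x^2)^{2N}.
$$

Each signed sum has moment generating function at most $e^{x^2N/2}$ at $x$. By Jensen's inequality, the conditional expectation of the maximum is at most

$$
\frac1x\log\Big(x^{-2d}(1+x^2)^{3N}e^{x^2N/2}\Big)\le\chi d+\frac72xN.
$$

Evaluate the left maximum at $(\hat A,\hat T)$ and remove the conditioning. Since $\mathbb E N=m_0\nu(\mathcal R)$,

$$
m_0\int_{\mathcal R}p\,d\nu\le2\chi V+7xm_0\nu(\mathcal R).
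$$

The choice $\mathcal R=\{p>14x\}$ gives $7xm_0\nu(\mathcal R)\le2\chi V$. Thus $\nu(p>t)\le C(V/m_0)\,t^{-2}\log(14/t)$ for $0<t\le1$, and

$$
\int p^3d\nu=\int_0^13t^2\,\nu(p>t)\,dt\le CV/m_0.\qquad\square
$$

**Lemma 6** (Sorting by Wins). *If $\pi$ sorts the items by their number of wins in a tournament $F$, then $D(\pi)\le16D(F)$.*

*Proof.* Let $f_i=\#\{j:(i,j)\in\mathcal E(F)\}$, so that $\sum_if_i=n^2D(F)$. Reverse all wrong pairs of $F$, and let $W_i$ be the number of wins of $i$ in the corrected tournament. The correction changes the wins of $i$ by at most $f_i$. So if $s_i<s_j$ and $\pi$ misorders this pair, then $W_j-W_i\le2\max\{f_i,f_j\}$.

Fix $i$ and an integer $t\ge0$, and let $I=\{j:s_j>s_i,\ W_j\le W_i+t\}$. In the corrected tournament, every member of $I$ beats $i$ and all the items that $i$ beats. None of those items lies in $I$. Each member therefore beats at most $t-1$ other members, which implies $|I|\le2t$. The symmetric statement holds for items below $i$.

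Assign each misordered unordered pair to an endpoint with the larger $f_i$. Taking $t=2f_i$ shows that item $i$ receives at most $8f_i$ pairs. Hence $n^2D(\pi)/2\le8n^2D(F)$. □

*Proof (of Theorem 3).* Fix $k$, and put $\Phi=\phi(d,M)+\eta_k+\phi(k,n)$. Since $D\le1$, we may assume that $\Phi$ is below a small absolute constant. In particular, $M/d$ exceeds a large absolute constant. The grid then contains a valid guess $\lambda^*$. For this guess, $m_1\ge d$ and $cM\le m_1\le M$.

*The valid guess.* By maximality of $\mathcal N$, there are $A\in\mathcal N$ and $|S|\le k$ with

$$
\nu(\mathcal E(A)\setminus\partial S)\le\eta_k+d/m_1.
$$

If $k=0$, take $b=m_1$. No counter reaches $2b$, so the candidate is $A$ itself. If $k\ge1$, take $b$ as in Lemma 3. Then $bk\le M\phi(k,n)\le m_1$, so this value of $b$ is among those tried. In both cases, the resulting candidate $F^*=F_{A,T^*}$ satisfies

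$$
\mathbb E D(F^*)\le C\Phi,\qquad \mathbb E|T^*|\le CM\Phi.
$$

The list $\mathcal F$ has $m_1|\mathcal N|$ candidates. Haussler's bound and the inequality $\log M\le d\log(eM/d)$ give

$$
\frac{\log|\mathcal F|}{\Lambda}\le\frac{Cd\log(eM/d)}{\Lambda}\le CM\phi(d,M).
$$

Apply Lemma 4a conditionally on the first three batches of a run, with penalty $|T|$. It gives $d+\mathbb E[L(\hat F)+|\hat T|]\le Cm\Phi$. Lemmas 5 and 6 now yield

$$
\mathbb E D(\pi^{\lambda^*})\le C\Phi. \tag{6}
$$

*Choosing the guess.* Let $\omega=\nu(y\ne0)$. Every ranking has error at most $\omega$, so assume $\omega>0$. Condition on the first 20 batches and on the number $N$ of nonzero outcomes in batch 21. The test statistic for $\bar\lambda$ is then a sum of $N$ independent signs with mean $\lambda(1-2D(\pi^{\bar\lambda})/\omega)$. Hoeffding's inequality has two consequences.

- If $D(\pi^{\lambda^*})\le\omega/8$, then $\lambda^*$ is rejected with probability at most $e^{-N\lambda^2/50}$.
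- A guess $\bar\lambda>4\lambda$ is accepted with probability at most $e^{-N\bar\lambda^2/32}$.

Since $N$ is binomial, $\mathbb E e^{-aN}\le e^{-m_0\omega a/2}\le2/(m_0\omega a)$ for $0<a\le1$. The grid is geometric, so $\sum_{\bar\lambda>4\lambda}\bar\lambda^{-2}\le C\lambda^{-2}$.

Consider the event that $\lambda^*$ is rejected or some guess above $4\lambda$ is accepted. By these bounds, (6) and Markov's inequality, its probability is at most $C(\Phi+1/M)/\omega$. It therefore contributes at most $C\Phi$ to the expected error.

Outside this event, $\lambda^*\in[\hat\lambda/4,\hat\lambda]$, and this interval contains at most $C$ guesses. Integrating Lemma 4b on batch 22 bounds the conditional expected error by $3D(\pi^{\lambda^*})+C/M$. Together with (6), this gives $\mathbb E D(\hat\pi)\le C\Phi$. Minimizing over $k$ proves Theorem 3, and $\rho=0$ gives Theorem 2. □

### Proof of Theorem 1

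If $m\le n$, apply Theorem 2 with $k=0$ and use $\zeta_m\ge e^{-2}$.

If $m>n$, run RASI on the signs of the first $n$ comparisons. The result $\tilde\pi$ has expected error at most $C(d/n+\eta_0)$. The other $m'=m-n$ comparisons form a graph, and they determine all score differences within each component. Define a tournament $F$ by the true sign on connected untied pairs and by $\tilde\pi$ elsewhere. Output its ranking by wins.

Let $p$ be the probability that two given distinct items are disconnected. By independence, $\mathbb E D(F)=p\,\mathbb E D(\tilde\pi)$. Also $\zeta_{m'}\le e^2\zeta_m$. By Lemma 6, it remains to prove $p\le C\zeta_{m'}$.

Put $x=m'/n$. If $x$ is at most an absolute constant, the claim follows from $\zeta_{m'}\ge e^{-2x}$. If $n<8$, it follows from a union bound over cuts, since each cut is uncrossed with probability at most $\zeta_{m'}$.

Now let $n\ge8$ and let $x$ be large. If the two items are disconnected, one of them lies in a component of size $l\le n/2$. For a given item, the case $l=1$ has probability $\zeta_{m'}$. For $l\ge2$, choose the other vertices, a spanning tree, and the times at which its edges are sampled. This bounds the probability by

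$$
\binom{n-1}{l-1}l^{l-2}\Big(\frac{2m'}{n^2}\Big)^{l-1}\Big(1-\frac{2l(n-l)}{n^2}\Big)^{m'-l+1}\le(4ex)^le^{-2xl(1-l/n)}.
$$

For $l=2$, this is at most $(4ex)^2e^{-3x}$. For $l\ge3$, it is at most $(4exe^{-x})^l$. The sum over $l\ge2$ is at most $Cx^3e^{-3x}\le Ce^{-2x}\le C\zeta_{m'}$. □

### Proof of Theorem 4

All the lower bounds use one family of rankings. Choose integers $\ell,H\ge1$ such that $\ell$ divides $H$ and $2H\le n$. Cut $[n]$ into consecutive blocks of size $2H$, followed by a possibly empty remainder block. The first $H$ items of each full block are *anchors*, as are all remainder items. Split the last $H$ items of each full block into consecutive *clusters* of size $\ell$. The number of clusters is $Q\ge n/(4\ell)$.

For a set $J$ of clusters, obtain $\sigma^J$ from the identity ranking by moving the items of these clusters to the bottom of their own blocks, keeping their relative order. Let $E_a$ be the set of pairs formed by an item of cluster $a$ and an anchor of its block. Put $\mu=2\ell H/n^2$. Then:

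- the sets $E_a$ are disjoint, and each has measure $\mu$;
- $\sigma^J$ reverses $E_a$ if $a\in J$ and preserves it otherwise;
- adding one cluster to $J$ changes the ranking on a set of measure at most $2\mu$.

**Lemma 7** (Testing Bound). *Let $g\ge1$ and $q\ge2$ be integers with $gq\le Q$ and*

$$
M\mu\le2^{-7}(1+\log q/\Lambda).
$$

*In the sign model, every estimator has expected error at least $g\mu/4$ under some $\sigma^J$ with $|J|=g$.*

*Proof.* Form $g$ disjoint groups of $q$ clusters. Draw $J$ by choosing one cluster independently and uniformly from each group. Fix a group and condition on the choices $J'$ in the others. Let $\mathbb P_a$ be the law of the data under $J'\cup\{a\}$, and $\mathbb P_0$ the law under $J'$.

Let $f_a$ be the fraction of $E_a$ that the estimator reverses, and let $\hat a$ maximize $f_a$ within the group. If the chosen cluster $a$ differs from $\hat a$, the error on $E_a\cup E_{\hat a}$ is $\mu(1-f_a+f_{\hat a})\ge\mu$. It suffices to show $\Pr(\hat a\ne a)\ge1/4$ and then sum over the groups.

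Suppose that $\log q\le\Lambda$. The Hellinger affinity between single observations under $\mathbb P_a$ and $\mathbb P_0$ is at least $1-2\mu(1-\sqrt{1-\lambda^2})\ge1-2\mu\lambda^2$. Hence

$$
\mathrm{TV}(\mathbb P_a,\mathbb P_0)^2\le1-(1-2\mu\lambda^2)^{2m}\le4M\mu\le1/16.
$$

The success probability is at most $1/q+1/4\le3/4$.

Suppose instead that $\log q>\Lambda$. Then $\rho>0$ and $q\ge6$. By (5),

$$
\mathrm{KL}(\mathbb P_a\|\mathbb P_0)\le4m\mu\lambda\beta\le4M\mu\Lambda\le(\log q)/16.
$$

By Fano's inequality, the error probability is at least $1-1/16-\log2/\log6>1/4$. □

*Proof (of Theorem 4a).* Put $c_1=2^{-11}$. We prove the two terms separately. The second construction works for any $X$, so the larger of the two bounds holds for a single matrix.

*The dimension term.* A logarithm is known to be necessary under bounded noise for classes that contain many sparse patterns [15]. We show that linear rankings contain such patterns, using double roots on the moment curve as in the construction of neighborly polytopes [8].

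Set

$$
\epsilon'=\min\{1,\phi(d,M)\},\qquad g=\lfloor(d-3)/2\rfloor\in[d/6,d/2],\qquad x=c_1\epsilon'n^2/d.
$$

The assumptions give $x\ge1$. If $x\le n/2$, take $\ell=1$ and $H=\lfloor x\rfloor$. Otherwise, take $\ell=\lfloor2x/n\rfloor$ and $H=\ell\lfloor n/(2\ell)\rfloor$. In both cases $x/4\le\ell H\le x$. Let $q=\lfloor n/(4\ell g)\rfloor$.

In the first case, $q\ge\sqrt n/4\ge4$, so $M/d\le n^2\le q^8$. In the second case, $q\ge2/\epsilon'$ and $\epsilon'\le2\sqrt{d/M}$, so $M/d\le q^2$. Therefore

$$
M\mu\le2c_1M\epsilon'/d\le16c_1(1+\log q/\Lambda).
$$

Lemma 7 gives expected error at least $g\mu/4\ge c\epsilon'$.

It remains to realize all $\sigma^J$ with $|J|=g$ by one feature matrix. Number the clusters $1,\dots,Q$ in increasing order. Put $t_i=\Gamma^a$ for items of cluster $a$, and $t_i=\Gamma^0$ for anchors. Let

$$
\mathbf x_i=(\mathrm{block}(i),\ i,\ t_i,\ t_i^2,\dots,t_i^{2g+1}),
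$$

padded with zeros to dimension $d$. The polynomial $p_J(t)=t\prod_{a\in J}(1-t\Gamma^{-a})^2$ vanishes on the clusters in $J$. For $a'\in\{0,\dots,Q\}\setminus J$, as $\Gamma\to\infty$,

$$
p_J(\Gamma^{a'})=(1+o(1))\,\Gamma^{\,a'+2\sum_{a\in J}(a'-a)_+}.
$$

The exponent is strictly increasing in $a'$. So one sufficiently large $\Gamma$ makes these values positive and increasing for every $J$. For large $K$, the linear scores $K\,\mathrm{block}(i)+p_J(t_i)+i/K$ are distinct and induce $\sigma^J$. Their profile is zero, so they belong to $\mathcal S(X,\bar\eta)$.

*The profile term.* Let $\epsilon=\min\{1,\min_k(\bar\eta_k+\phi(k,n))\}$. If $\epsilon<\min\{1,1/M\}$, then $\epsilon\le\epsilon'$ and we are done. Assume otherwise. Relabel the items so that a member of $\mathcal H$ is the identity ranking.

Put $\psi(j)=\min\{\phi(j,n),2j/n\}$. By (2), $\bar\eta_j+\psi(j)\ge\epsilon$ for all $j$, and in particular $\psi(n)\ge\epsilon$. Let $k\ge1$ be the least integer with $\psi(k)\ge\epsilon/2$. Then

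$$
\bar\eta_j\ge\epsilon/2\quad(j<k),\qquad \min\{1/M,1/n\}\le\epsilon/k\le4/n.
$$

For the lower bound on $\epsilon/k$, use the assumption on $\epsilon$ when $k=1$, and $\epsilon>2\psi(k-1)$ when $k\ge2$.

Take

$$
\ell=1,\qquad H=\lfloor c_1\epsilon n^2/k\rfloor,\qquad g=\min\{k,\lfloor n/8\rfloor\},\qquad q=\lfloor n/(4g)\rfloor.
$$

Then $1\le H\le n/2$, $g\ge k/16$, $q\ge2$ and $n/k\le8q\le q^4$. Since $\epsilon\le2\phi(k,n)$,

$$
M\mu\le2c_1M\epsilon/k\le16c_1(1+\log q/\Lambda).
$$

Lemma 7 gives expected error at least $g\mu/4\ge c\epsilon$.

These rankings lie in the required class. For $j\ge k$, deleting the moved items gives $\eta_j=0$. For $j<k$, we have $\eta_j\le2g\mu\le4c_1\epsilon\le\bar\eta_j$. □

*Proof (of Theorem 4b).* For $\ell\le n/2$, take $H=\ell\lfloor n/(2\ell)\rfloor$, so that $\mu\ge\ell/(2n)$. Fix $g$ clusters and include each in $J$ independently with probability $1/2$. The scores

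$$
s_i=4H\,\mathrm{block}(i)+i-2H\,\mathbf 1(i\text{ lies in a cluster of }J)
$$

induce $\sigma^J$. If no comparison joins a cluster to its complement, the data do not depend on whether it is in $J$. Let $p_\ell$ be the probability of this event. The expected error of any estimator is at least

$$
g\mu p_\ell/2\ge g\ell p_\ell/(4n). \tag{7}
$$

For the dimension term, take $g=d-1$ and $\ell=\max\{1,\lfloor n/(4\max\{m,d\})\rfloor\}$. Then $g\le Q$. Let the features be the score for $J=\emptyset$ and the indicators of the $g$ clusters, so that every profile is zero. If $\ell=1$, then $p_\ell=\zeta_m$. Otherwise, $p_\ell\ge1-2m\ell/n\ge1/2$. Since $\ell/n\ge\max\{1/n,\,1/(8\max\{m,d\})\}$, the bound (7) is at least $c\zeta_m\min\{1,d/\min\{m,n\}\}$.

For the profile term, let $\epsilon=\min\{1,\bar\eta_0\}$. If $\epsilon<4/n$, the dimension term already covers it. Otherwise, relabel as before and take $\ell=1$ and $g=\lfloor\epsilon n/4\rfloor$. For $j\ge g$ we have $\eta_j=0$. For $j<g$,

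$$
\eta_j\le2g/n\le\epsilon/2\le\bar\eta_0-2j/n\le\bar\eta_j.
$$

So the scores lie in the class, and (7) is at least $c\zeta_m\epsilon$. □

### Proof of Proposition 1

Use the same family with $\ell=1$, $g=\lfloor n/8\rfloor$, $q=2$ and

$$
H=\big\lfloor\min\{n/2,\ r_0\sqrt n/2,\ 2^{-8}n^2/M\}\big\rfloor\ge1.
$$

Let $s_i=1+\sigma^J_i/n$. Every item stays in its block, so $\|\mathbf s-X\|\le2H/\sqrt n\le r_0$. Also $M\mu\le2^{-7}$. Lemma 7 gives expected error at least $g\mu/4\ge cH/n$, which is the stated bound. □
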